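\documentclass{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers,sort&compress]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\RequirePackage{dsfont}

\startlocaldefs
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\topk}{\mathcal{T}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Time-lagged marginal expected shortfall with persistent autoregressive drivers: a noncentral chi law for the look-ahead bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Look-ahead bias of TMES}

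\begin{abstract}
The time-lagged marginal expected shortfall (TMES) is estimated by averaging a response a few steps after the $k$ largest of $n$ observations of a systemic driver. These dates are chosen with hindsight. We determine the effect of this choice when the driver is an increasing function of a first-order autoregression whose mean reversion is odd, monotone and concave on the positive half-line. This class ranges from white noise to the random walk. The innovations are iid with exponential moments, those of the driver have a bounded, continuous, positive density, and $k=o(n)$ grows faster than every power of $\log n$. Uniformly over the class, the standardized error is asymptotically distributed as $\sqrt{1-r^2}\,Z-r\{\chi_3(\mu_n)-\mu_n\}$. Here $r$ is the correlation of the innovations, $Z$ is standard normal, $\chi_3(\mu_n)$ is an independent noncentral chi variable with three degrees of freedom, and $\mu_n$ is explicit. The normal approximation is valid if and only if $r=0$ or $\mu_n\to\infty$. When there is no lagged effect, the stationary bootstrap with mean block length at most $k^{1/3}$ misses the bias. If the autoregression is observed up to an affine map and the mean response is asymptotically flat over the selected dates, we construct confidence intervals with asymptotically exact coverage throughout the class.
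\end{abstract}
\end{frontmatter}

\section{Introduction}

Financial crises are few, and each of them lasts for a long time. To measure their delayed consequences, Liu, Liu and Zhao \cite{llz} introduced the {\em time-lagged marginal expected shortfall} (TMES)
\begin{align*}
\delta(h)=\lim_{u\to\infty}\E[X_{t+h}\mid Y_t>u]\,,
\end{align*}
where $X_t$ is a response and $Y_t$ is an indicator of systemic stress, which we call the {\em driver}. The extremogram \cite{dm} is of the same form, and the cross-quantilogram \cite{hlow} is a relative at fixed quantile levels. In applications one asks whether the centered TMES $\delta_0(h)=\delta(h)-\E[X_t]$ vanishes. For this purpose, \cite{llz} gives a central limit theorem and a stationary bootstrap for a fixed mixing process and a known threshold.

With data, the threshold is an order statistic. Let $\topk_k$ be the set of dates of the $k$ largest values among $Y_1,\ldots,Y_n$. The {\em empirical TMES} is
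\begin{align}\label{eq:est}
\widehat\delta(h)=\frac1k\sum_{t\in\topk_k}X_{t+h}\,.
\end{align}
Whether $t$ belongs to $\topk_k$ depends on what happens after time $t$. If the driver is persistent, as indices of uncertainty or volatility tend to be, then $\topk_k$ consists of a few episodes. Each is known, with hindsight, to have ended in a descent. Any part of $X$ that moves with the shocks to $Y$ then appears to respond to the crisis with a lag, even if $X$ is entirely unpredictable. We ask how large this effect is, when it can be ignored, and how to make inference when it cannot.

We make three contributions, for the nonlinear autoregressions with iid light-tailed innovations and the intermediate sequences $k$ specified in condition {\bf (P)} below. First, we find the limit law of the error of \eqref{eq:est}, uniformly over an infinite-dimensional class of mean-reversion functions. It is the law of
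\begin{align}\label{eq:intro}
\sqrt{1-r^2}\,Z_0-r\Big(\sqrt{(Z_1+\mu_n)^2+Z_2^2+Z_3^2}-\mu_n\Big)\,,
\end{align}
where the $Z_i$ are independent standard normal and $r$ is the correlation between the innovations of $X$ and $Y$. The dynamics enter through the single number $\mu_n$, and $2\mu_n^2$ can be read as the expected number of separate crises in the sample. For a linear autoregression with coefficient $\phi\in[0,1]$,
\begin{align*}
\mu_n^2=k(1-\phi)\log(n/k)\,.
\end{align*}
Second, we obtain the exact range of the usual theory: if $r\ne0$, the error is asymptotically standard normal if and only if $\mu_n\to\infty$. Outside this range, the spurious effect is asymptotically the same at all fixed lags $h\ge1$, so that it resembles a lasting response. The stationary bootstrap with short blocks does not detect it, and the limiting coverage of its $90\%$ interval can be $56\%$. Third, we estimate the two parameters of \eqref{eq:intro} without fitting the mean reversion. If the scale on which the driver is autoregressive is known and the mean response flattens out in the tail, this gives intervals with asymptotically exact coverage at every degree of persistence.

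For a fixed weakly dependent series, random and deterministic thresholds lead to the same limits for estimators of the extremogram and the spectral tail process \cite{drees,dk}. Scheffel, Oesting and Stupfler \cite{sos} treat both kinds of threshold for heavy-tailed linear series with long memory. These results concern a fixed stationary process, whereas our mean reversion may weaken as $n$ grows, or be absent. In linear predictive regression, the analogous effect is the Stambaugh bias \cite{stambaugh,cy}. A related selection bias for streaks was found by Miller and Sanjurjo \cite{ms}. Kernel regression at interior points has a standard normal $t$-statistic for both stationary and nearly integrated regressors \cite{kap,duffy}. Our theorem shows that this robustness of local averages is lost at the extremes.

The closest probabilistic work is that of Assaf, Forman and Pitman \cite{afp}. Extending a theorem of Jeulin \cite{jeulin}, they identify the law of a simple random walk or a Brownian motion whose increments are rearranged by the level from which they start. For these two driftless processes, the central $\chi_3$ law is implicit in their results. We also use the classical idea of reading a diffusion level by level \cite{walsh,jeulin}. The noncentral law arises from the time reversal of Williams \cite{williams} and the Bessel process with drift of Rogers and Pitman \cite{rp}. To our knowledge, the law \eqref{eq:intro} for lagged tail averages, its uniformity, and the resulting intervals are new.

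Section~\ref{sec:model} describes the model and gives examples. Section~\ref{sec:limit} contains the limit theory. Section~\ref{sec:boot} treats the bootstrap and the new confidence intervals. The proofs are in the Appendix.

\section{TMES with persistent drivers}\label{sec:model}

\subsection{The model}
Let $\mathcal B$ be the class of odd functions $b:\mathbb R\to\mathbb R$ that are nondecreasing and concave on $[0,\infty)$ and satisfy $0\le b(y)\le y$ there. Both $b(y)$ and $y-b(y)$ are then nondecreasing on $\mathbb R$. For a fixed lag $h\ge1$ we consider
\begin{align}\label{eq:model}
S_t=S_{t-1}-b(S_{t-1})+\varepsilon_t\,,\qquad Y_t=G(S_t)\,,\qquad X_{t+h}=g(Y_t)+\sigma\zeta_{t+h}\,,
\end{align}
where $b\in\mathcal B$, $G$ is strictly increasing, $g$ is measurable and $\sigma>0$ is fixed. The set $\topk_k$ does not depend on $G$, so the driver may have heavy tails. If the model is stationary, $G$ is unbounded above and $g$ has a finite limit at infinity, this limit is $\delta(h)$. If $g$ is constant, then $X$ is unpredictable and $\delta_0(h)=0$ at every positive lag.

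As in \cite{llz}, let $m=m_n=n/k$ be the return period of the threshold. Define $B(y)=2\int_0^yb(x)\dd x$, and define $u_n>0$ and $\mu_n$ by
\begin{align}\label{eq:mu}
B(u_n)=\log m\,,\qquad \mu_n=\sqrt k\,b(u_n)\,.
\end{align}
For $b\equiv0$ put $u_n=\infty$ and $\mu_n=0$. By monotonicity and concavity, for $y\ge0$ and $0\le c\le1$,
\begin{align}\label{eq:concave}
yb(y)\le B(y)\le2yb(y)\,,\qquad b(cy)\ge c\,b(y)\,,\qquad c^2B(y)\le B(cy)\le cB(y)\,.
\end{align}

{\bf Condition (P)}
\begin{enumerate}
\item The vectors $(\varepsilon_t,\zeta_t)$, $t\ge1$, are iid with a law that does not depend on $n$. They have means $0$, variances $1$ and correlation $r\in[-1,1]$, and $\E[e^{c(|\varepsilon_1|+|\zeta_1|)}]<\infty$ for some $c>0$. The variable $\varepsilon_1$ has a bounded, continuous, strictly positive density.
\item The integers $k=k_n$ satisfy $k/n\to0$ and $k/\log^qn\to\infty$ for every $q$.
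\item The functions $b=b_n$ form an arbitrary sequence in $\mathcal B$. The initial value $S_0$ is independent of the innovations, and $S_0/u_n\overset{\p}{\to}0$.
\end{enumerate}
The functions $G$ and $g$ may also depend on $n$. Since $(b_n)$ is arbitrary, limits proved under {\bf (P)} hold uniformly over $\mathcal B$.

\begin{remark}
The condition on $S_0$ holds for $S_0=0$. It also holds for a stationary start when $b\not\equiv0$. Indeed, $\E[S_1^2\mid S_0=y]\le y^2-yb(y)+1$, so the stationary law satisfies $\E[S_0b(S_0)]\le1$; see Theorem 14.3.7 in \cite{mt}. By \eqref{eq:concave}, $\p(|S_0|>cu_n)\le2/(c^2\log m)$ for $0<c\le1$.
\end{remark}

\subsection{Examples}

\subsubsection{Example: linear autoregression}
For $b(y)=(1-\phi)y$ with $\phi\in[0,1]$ we have $S_t=\phi S_{t-1}+\varepsilon_t$ and $\mu_n^2=k(1-\phi)\log m$. This covers independent observations, a fixed root, a root approaching one at any speed, and a unit root. With Gaussian innovations, $\phi<1$ and a stationary start, $(Y_t)$ is a Gaussian copula Markov chain.

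\subsubsection{Example: multiplicative recursion}
Let $b(y)=\max(-\theta,\min(y,\theta))$ with $0<\theta\le1$, and let $G=\exp$. At high levels $Y_t=e^{\varepsilon_t-\theta}Y_{t-1}$. This is the mechanism behind the power tails and extremal clusters of GARCH volatility. Here $\mu_n=\theta\sqrt k$ for large $n$.

\section{Empirical TMES and its limit law}\label{sec:limit}

We center the empirical TMES at the average mean response on the selected dates,
\begin{align*}
\delta_n(h)=\frac1k\sum_{t\in\topk_k}g(Y_t)\,.
\end{align*}
This plays the role of the pre-asymptotic centering in \cite{llz}. It equals $\delta(h)$ if $g$ is constant from the threshold upwards. The standardized error is
\begin{align*}
T_n(h)=\frac{\sqrt k}{\sigma}\big(\widehat\delta(h)-\delta_n(h)\big)=\frac1{\sqrt k}\sum_{t\in\topk_k}\zeta_{t+h}\,.
\end{align*}
We use the last expression to define $T_n(h)$ for all $h\ge1$. If $g$ is constant, replacing $\delta_n(h)$ by the sample mean of $X$ changes $T_n(h)$ by $O_\p(m^{-1/2})$. Our results therefore cover the test of $\delta_0(h)=0$.

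\subsection{The noncentral chi law}
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\overline\Phi=1-\Phi$. Let $Z_0,\ldots,Z_3$ be independent standard normal. For $0\le\mu<\infty$ put
\begin{align*}
\chi_3(\mu)=\sqrt{(Z_1+\mu)^2+Z_2^2+Z_3^2}\,,\qquad\Delta_\mu=\chi_3(\mu)-\mu\,.
\end{align*}
The density of $\chi_3(\mu)$ is
\begin{align}\label{eq:density}
\frac y\mu\big(\varphi(y-\mu)-\varphi(y+\mu)\big)\,,\quad y>0\,,
\end{align}
read as $2y^2\varphi(y)$ for $\mu=0$. As $\mu\to\infty$, the variable $\Delta_\mu$ decreases strictly to $\Delta_\infty=Z_1$. In particular, $\E[\Delta_\mu]>0$ for finite $\mu$.

Let $F_{r,\mu}$ be the distribution function of $\sqrt{1-r^2}\,Z_0-r\Delta_\mu$. These functions are continuous and $F_{0,\mu}=F_{r,\infty}=\Phi$. By P\'olya's theorem, $(r,\mu)\mapsto F_{r,\mu}$ is continuous in the supremum norm on the compact set $[-1,1]\times[0,\infty]$.

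\begin{theorem}\label{thm:main}
Assume condition {\bf (P)}. For every fixed $h\ge1$,
\begin{align}\label{eq:main}
\sup_x\big|\p(T_n(h)\le x)-F_{r,\mu_n}(x)\big|\to0\,,\quad n\to\infty\,.
\end{align}
In particular, $T_n(h)\overset d\to N(0,1)$ if and only if $r=0$ or $\mu_n\to\infty$.
\end{theorem}

For a fixed $b\not\equiv0$ we have $\mu_n\to\infty$, and the limit is normal. However, $F_{r,\mu}$ approaches $\Phi$ slowly. Integrating \eqref{eq:density} gives, for $z\ge0$,
\begin{align*}
\E[\Delta_\mu]&=2\varphi(\mu)-2\mu\overline\Phi(\mu)+\frac{2\Phi(\mu)-1}\mu\,,\\
\p(\Delta_\mu>z)&=\overline\Phi(z)+\overline\Phi(z+2\mu)+\frac{\varphi(z)-\varphi(z+2\mu)}\mu\,.
\end{align*}
Table~\ref{tab} lists some values. For orientation, a linear autoregression with $\phi=0.99$, $n=2000$ and $k=100$ has $\mu_n\approx1.7$.

\begin{table}[ht]
\caption{Mean of $\Delta_\mu$, and limiting size of the nominal one-sided $5\%$ normal test in the direction of the bias when $|r|=1$. The entries are computed from the formulas above.}\label{tab}
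\centering
\begin{tabular}{lcccccc}
\hline
$\mu$&$0$&$0.5$&$1$&$2$&$5$&$\infty$\\
$2\mu^2$&$0$&$0.5$&$2$&$8$&$50$&$\infty$\\
\hline
$\E[\Delta_\mu]$&$1.60$&$1.16$&$0.85$&$0.49$&$0.20$&$0$\\
size&$0.44$&$0.24$&$0.15$&$0.10$&$0.07$&$0.05$\\
\hline
\end{tabular}
\end{table}

When $\mu_n$ is bounded, the law is insensitive to the lag and to short-run noise in the driver. Let $(\mathcal F_t)$ be a filtration to which $S_t,\varepsilon_t,\zeta_t$ are adapted, with $(\varepsilon_{t+1},\zeta_{t+1})$ independent of $\mathcal F_t$. We call an adapted sequence $(\widetilde S_t)$ a {\em proxy} if it has two properties:
\begin{enumerate}
\item given $\mathcal F_{t-1}$, the variable $\widetilde S_t$ has a density bounded by a fixed constant;
\item $\p(\max_{t\le n}|\widetilde S_t-S_t|\le\log^qn)\to1$ for some $q$.
\end{enumerate}
The sequence $(S_t)$ is itself a proxy. So is $S_t$ observed with independent iid noise that has an exponential moment. So is a fixed finite moving average $\sum_{j\ge0}c_jS_{t-j}$ with $c_0\ne0$ and $\sum_jc_j=1$, where $S_t=S_0$ for $t<0$.

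\begin{theorem}\label{thm:lags}
Assume condition {\bf (P)} and that $(\mu_n)$ is bounded. For every fixed $h\ge1$, $T_n(h)-T_n(1)\overset\p\to0$. Moreover, selecting the dates $\topk_k$ by the largest values of a proxy changes $T_n(h)$ by $o_\p(1)$.
\end{theorem}

\subsection{The diffusion case}
The source of \eqref{eq:density} is the following result. Let $\beta$ be bounded, Lipschitz, odd, and nondecreasing and concave on $[0,\infty)$. For a standard Brownian motion $W$, let
\begin{align*}
\mathrm dV_s=-\beta(V_s)\dd s+\mathrm dW_s\,,\qquad V_0=x_0\,.
\end{align*}
Put
\begin{align*}
N(x)=\int_0^m\1(V_s>x)\dd s\,,\qquad M(x)=\int_0^m\1(V_s>x)\dd W_s\,,
\end{align*}
taking the version of $M$ that is continuous in $x$. Let $\widehat v$ be the unique level with $N(\widehat v)=1$. Define $u>0$ by $2\int_0^u\beta(x)\dd x=\log m$, and let $\mu=\beta(u)$. For $\beta\equiv0$ put $u=\infty$ and $\mu=0$. We abbreviate ``with probability tending to one'' to {\em whp}.

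\begin{proposition}\label{prop:diff}
Let $m\to\infty$, and let $\beta$ and the nonrandom $x_0$ depend on $m$ in such a way that $x_0/u\to0$ and $\mu\to\mu_*\in[0,\infty]$. Then $M(\widehat v)\overset d\to-\Delta_{\mu_*}$. Moreover:
\begin{enumerate}
\item[(a)] if $\mu_*<\infty$, then $\max_{s\le m}|V_s|\le5u$ whp;
\item[(b)] if $\mu_*>0$, then $\widehat v\ge(1-o(1))u$ whp;
\item[(c)] if $0<\mu_*<\infty$, then $\max_{s\le m}V_s\le(1+o_\p(1))u$.
\end{enumerate}
\end{proposition}

\begin{remark}
Let $0<\mu_*<\infty$, and consider the level whose stationary exceedance probability is $1/m$. The number of excursions of $V$ from zero that reach this level before time $m$ is asymptotically Poisson with mean $2\mu_*^2$; see Remark~\ref{rem:crises}. In this sense $2\mu_n^2$ counts crises. By Table~\ref{tab}, the size of the one-sided test can still be doubled when eight separate crises are expected.
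\end{remark}

\section{Bootstrapping and calibrating TMES}\label{sec:boot}

\subsection{The stationary bootstrap}
Following \cite{dmc,llz}, apply the stationary bootstrap \cite{pr} to $U_t=X_{t+h}\1(t\in\topk_k)$, $t=1,\ldots,n$. Thus $U_1^\star,\ldots,U_n^\star$ is made of circular blocks with uniform starting points and geometric lengths of mean $1/p_n$. Write $\p^\star$ for probability given the data, and put
\begin{align*}
T_n^\star(h)=\frac1{\sigma\sqrt k}\sum_{t=1}^n(U_t^\star-U_t)\,.
\end{align*}

\begin{theorem}\label{thm:boot}
Assume condition {\bf (P)}, $g\equiv0$ and $p_n\ge k^{-1/3}$. Then
\begin{align*}
\sup_x\big|\p^\star(T_n^\star(h)\le x)-\Phi(x)\big|\overset\p\to0\,.
\end{align*}
Hence this bootstrap is consistent for the law of $T_n(h)$ if and only if $r=0$ or $\mu_n\to\infty$.
\end{theorem}

For example, if $|r|=1$ and $\mu_n\to0$, the coverage of the equal-tailed $90\%$ bootstrap interval tends to $\p(\chi_3(0)\le1.645)\approx0.56$.

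\subsection{Calibrated confidence intervals}
Suppose now that $S_t$ is observed up to an increasing affine map, for instance as the driver itself or as its logarithm. Let $\widehat\sigma^2$ be the sample variance of $X_{t+h}$ over $t\in\topk_k$. Let $\widehat r$ be the sample correlation of $X_{t+h}$ and $S_{t+h}-S_{t+h-1}$ over the same dates. Put $k'=\lfloor k\log m\rfloor$, $\widehat s^{\,2}=n^{-1}\sum_{t=1}^n(S_{t+1}-S_t)^2$ and
\begin{align}\label{eq:muhat}
\widehat\mu=\sqrt k\,\max\Big\{\frac1{k'\,\widehat s}\sum_{t\in\topk_{k'}}(S_t-S_{t+1})\,,\ \frac{\widehat s}{\max_{t\le n}S_t-\min_{t\le n}S_t}\Big\}\,.
\end{align}
The first term is the average fall of the driver after a somewhat larger set of high values. The second is a positive floor. Neither $\widehat r$ nor $\widehat\mu$ depends on the affine map.

\begin{theorem}\label{thm:ci}
Assume condition {\bf (P)} and
\begin{align}\label{eq:flat}
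\max_{t\in\topk_k}|g(Y_t)-\delta_n(h)|\overset\p\to0\,.
\end{align}
Then $F_{\widehat r,\widehat\mu}\big(\sqrt k(\widehat\delta(h)-\delta_n(h))/\widehat\sigma\big)$ converges in distribution to the uniform law on $(0,1)$. Consequently, for $0<\alpha<1$, the interval
\begin{align*}
\Big[\widehat\delta(h)-\frac{\widehat\sigma}{\sqrt k}F^{-1}_{\widehat r,\widehat\mu}(1-\alpha/2)\,,\ \ \widehat\delta(h)-\frac{\widehat\sigma}{\sqrt k}F^{-1}_{\widehat r,\widehat\mu}(\alpha/2)\Big]
\end{align*}
contains $\delta_n(h)$ with probability tending to $1-\alpha$.
\end{theorem}

Condition \eqref{eq:flat} is trivial when $g$ is constant. We thus obtain a test of the absence of a lagged effect whose size tends to $\alpha$ uniformly over $\mathcal B$. The interval also has limiting coverage $1-\alpha$ for $\delta(h)$ itself whenever $\sqrt k(\delta_n(h)-\delta(h))\overset\p\to0$.

\begin{remark}
Our results are asymptotic. They do not cover heavy-tailed or conditionally heteroskedastic innovations, or a fixed ratio $k/n$. We make no claim about the two data sets analysed in \cite{llz}.
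\end{remark}

\begin{appendix}

\section{Preliminary bounds}

We write $A_n\preceq A_n'$ if, for some constant $q$, we have $|A_n|\le A_n'\log^qn$ whp. When further indices are present, the bound holds simultaneously for all of them. Discrete times range over $t\le2n$. The constants $c,C>0$ may change from line to line and do not depend on $n$ or $b$.

Put $\theta=\mu_n/\sqrt k$ and $\bar\theta=\min(\theta,1)$. If $b\not\equiv0$, then \eqref{eq:concave} and $b(y)\le y$ give
\begin{align}\label{eq:un}
\frac{\log m}{2\theta}\le u_n\le\frac{\log m}\theta\,,\qquad\theta\le\sqrt{\log m}\le u_n\,.
\end{align}

\begin{lemma}\label{lem:range}
Let $b\not\equiv0$. For a start $|S_0|\le u_n$ and all $j\ge1$, $d>0$,
\begin{align*}
\p\big(\max_{t\le j}|S_t|>u_n+d\big)\le2je^{-c\bar\theta d}\,.
\end{align*}
Under {\bf (P)}, whp $\max_t|S_t|\le L_n:=u_n+\bar\theta^{-1}\log^2n$. Moreover, $L_n\preceq1/\theta$ and $b(L_n)\preceq\theta$.
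\end{lemma}
\begin{proof}
Let $Q_0=0$ and $Q_{t+1}=(Q_t+\varepsilon_{t+1}-\bar\theta)^+$. Since $y-b(y)$ is nondecreasing and $b\ge\bar\theta$ on $[u_n,\infty)$, induction gives $S_t\le u_n+Q_t$. For small $c$ we have $\E[e^{c\bar\theta(\varepsilon_1-\bar\theta)}]\le1$. The maximal inequality for positive supermartingales therefore gives $\p(Q_t>d)\le e^{-c\bar\theta d}$. The same argument applies to $-S_t$. The last bounds follow from \eqref{eq:un} and $b(L_n)\le\theta L_n/u_n$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $e_t$ be a fixed centered function of $(\varepsilon_t,\zeta_t)$ with $\E[\exp(c|e_1|^{1/2})]<\infty$. For any family of at most $n^C$ predictable sequences $(c_t)$ with $|c_t|\le1$,
\begin{align*}
\sum_tc_te_t\preceq1+\Big(\sum_tc_t^2\Big)^{1/2}\,.
\end{align*}
The analogous bound holds for Brownian integrals over $[0,n]$.
\end{lemma}
\begin{proof}
Truncate $e_t$ at $\log^5n$ and recenter. Whp this changes every sum by $o(1)$. For the new sums, Freedman's inequality \cite{freedman} gives
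\begin{align*}
\p\Big(\Big|\sum_tc_te_t\Big|>x,\ \sum_tc_t^2\le j\Big)\le2\exp\Big(-\frac{cx^2}{j+x\log^5n}\Big)\,.
\end{align*}
Take $x=\sqrt j\log^7n$, and sum over $1\le j\le2n$ and over the family. For Brownian integrals use the bound $2\exp(-x^2/(2j))$.
\end{proof}

Let $\Gamma=S_0+(n^{-5}\mathbb Z\cap[-n^2,n^2])$. By Lemma~\ref{lem:range}, $S_{t+1}-S_t\preceq1$. Hence whp the first $n$ values of a proxy lie within $n^2/2$ of $S_0$. By the bound on the conditional densities, whp they are also pairwise more than $n^{-3}$ apart. Let $\widehat u$ be the $k$th largest of them. Then whp
\begin{align}\label{eq:grid}
\topk_k=\{1\le t\le n:\widetilde S_t>w\}\quad\text{for some }w\in\Gamma\text{ with }|w-\widehat u|\le n^{-5}\,.
\end{align}
This allows us to apply Lemma~\ref{lem:mart} to sums over $\topk_k$. In particular,
\begin{align}\label{eq:crude}
\sum_{t\in\topk_k}e_{t+h}\preceq\sqrt k\,.
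\end{align}

\section{Proof of Proposition \ref{prop:diff}}

In this appendix $B(x)=2\int_0^x\beta(y)\dd y$. The inequalities \eqref{eq:concave} hold for $\beta$, so $\frac12\log m\le\mu u\le\log m$ when $\beta\not\equiv0$. The diffusion is recurrent. For a path stopped at a time $\tau$, we define $N$ and $M$ by integrating up to $\tau$, and we write $R(x)$ for one half of its local time at $x$. Then $R$ is continuous and $N'=-2R$. Tanaka's formula gives
\begin{align}\label{eq:tanaka}
M(x)=-R(x)+2\int_x^\infty\beta(y)R(y)\dd y\,,\qquad x\ge\max(V_0,V_\tau)\,.
\end{align}

We first prove (a), which is trivial for $\beta\equiv0$. For $d>0$,
\begin{align*}
\p\Big(\sup_{s<t\le m}\{W_t-W_s-\mu(t-s)\}\ge d\Big)\le C(1+m\mu^2)e^{-\mu d}\,.
\end{align*}
To see this, scale to $\mu=1$ and split the range of $s$ into unit intervals. Then use $\p(\sup_t(W_t-t)\ge d/2)=e^{-d}$ and the Gaussian tail of the oscillation of $W$ on a unit interval. A passage of $V$ from $u$ to $5u$ forces the displayed event with $d=4u$, which has probability at most $C(1+m\mu^2)m^{-2}$. By symmetry, (a) follows.

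\subsection{Reading the path level by level}

\begin{lemma}\label{lem:rk}
Start $V$ at $y$, and stop it when half its local time at $y$ reaches $\rho>0$. Fix $v\ge y$ and put $H=N(v)$.
\begin{enumerate}
\item[(i)] The process $Q(x)=e^{B(x)-B(y)}R(x)$, $x\ge y$, is a continuous martingale with $Q(y)=\rho$ and $\mathrm d\langle Q\rangle=2e^{B(x)-B(y)}Q\dd x$.
\item[(ii)] The process $M(v)-M(x)$, $x\ge v$, is a continuous local martingale with bracket $N(v)-N(x)$.
\item[(iii)] In a suitable filtration there are a standard Brownian motion $\gamma$ and an adapted, continuous, nondecreasing process $(\beta_a)_{a\ge0}$ with values in $[\beta(v),\beta(v\vee\max V)]$ such that
\begin{align}\label{eq:last}
M(x)=\gamma(H)-\gamma(H-N(x))\,,\quad x\ge v\,,
\end{align}
and $H$ is the first zero of $\widetilde R(a)=R(v)+\gamma(a)-\int_0^a\beta_{a'}\dd a'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s(x)=\int_y^xe^{B(z)-B(y)}\dd z$. Then $s(V)$ is a time-changed Brownian motion, and its local time at $s(x)$ is $2Q(x)$. We use the second Ray--Knight theorem (Theorem XI.2.3 in \cite{ry}). It states that the local times at positive levels of a Brownian motion, stopped when its local time at zero reaches $2\rho$, form a squared Bessel process of dimension zero started at $2\rho$. This is a martingale $Z$ with $\mathrm d\langle Z\rangle=4Z\dd s$, absorbed at zero. Part (i) follows, and $R>0$ on $[y,\max V)$.

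By (i), $\mathrm dR+2\beta R\dd x$ is the differential of a local martingale with bracket $2R\dd x$. By \eqref{eq:tanaka} it equals $-\mathrm dM$. This proves (ii).

The Dambis--Dubins--Schwarz theorem gives $M(v)-M(x)=\gamma(N(v)-N(x))$ on an extended space. Since $M$ and $N$ vanish above $\max V$, we obtain \eqref{eq:last}. For $a<H$ define $x(a)$ by $N(v)-N(x(a))=a$, and for $a\ge H$ put $x(a)=v\vee\max V$. With $\beta_a=\beta(x(a))$ we have $R(x(a))=\widetilde R(a)$ for $a\le H$. This proves (iii).
\end{proof}

\subsection{The case \texorpdfstring{$\mu_*>0$}{mu>0}}

{\em Step 1: moments.} For $x\ge0$ put
\begin{align*}
s(x)=\int_0^xe^{B(z)}\dd z\,,\qquad\Pi(x)=\int_x^\infty e^{-B(z)}\dd z\,,\qquad\omega(x)=e^{B(x)}\Pi(x)\,.
\end{align*}
Since $B$ is convex, $\omega$ is nonincreasing and $\omega(x)\le1/(2\beta(x))$. By \eqref{eq:concave}, $B(x)-B(z)\ge(x-z)\beta(x)$ for $0\le z\le x$, so $e^{-B(x)}s(x)\le1/\beta(x)$. Also $\beta\le2\mu$ on $[u,2u]$, and $\Pi(0)\le u+\Pi(u)$. Hence, for large $m$,
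\begin{align}\label{eq:omega}
\frac1{5\mu}\le\omega(u)\le\omega(0)=\Pi(0)\le\frac{1+\log m}\mu\,.
\end{align}

Apply Lemma~\ref{lem:rk}(i) with $y=0$. For $v\ge0$ we get $\E[N(v)]=2\rho\Pi(v)$ and $N(v)-\E[N(v)]=2\int_0^\infty\Pi(x\vee v)\dd Q(x)$. Therefore
\begin{align*}
\var(N(v))=8\rho\int_0^\infty\Pi(x\vee v)^2e^{B(x)}\dd x\le4\E[N(v)]\big(\omega(v)e^{-B(v)}s(v)+\omega(v)^2\big)\,.
\end{align*}
Similarly, $\E[R(v)]=\rho e^{-B(v)}$ and $\var(R(v))=2\rho s(v)e^{-2B(v)}$. For $v>0$ it follows that
\begin{align}\label{eq:moments}
\var(N(v))\le\frac{3\E[N(v)]}{\beta(v)^2}\,,\quad\E[R(v)]\ge\beta(v)\E[N(v)]\,,\quad\var(R(v))\le\frac{2\E[R(v)]}{\beta(v)}\,.
\end{align}
Taking $v=0$ and using symmetry, the duration of the stopped path has mean $4\rho\Pi(0)$ and variance at most $C\rho\Pi(0)^3$. Finally, the number of its excursions from zero that reach $x>0$ is Poisson with mean $\rho/s(x)$.

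{\em Step 2: change of horizon.} Put
\begin{align*}
\rho_0=\frac{m-m^{2/3}}{4\Pi(0)}\,,\qquad\rho_1=\frac{2m^{2/3}}{4\Pi(0)}\,.
\end{align*}
Let $\tau_0$ be the hitting time of zero. Let $\tau_-$ and $\tau_+$ be the times at which half the local time at zero reaches $\rho_0$ and $\rho_0+\rho_1$. The drift points towards zero, so comparison with Brownian motion gives $\tau_0=O_\p(u^2)=O_\p(\log^2m)$. By \eqref{eq:omega}, $\Pi(0)=O(\log m)$. Chebyshev's inequality now gives $\tau_-<m<\tau_+$ whp.

Let $K=2$ if $\mu_*=\infty$, and $K=\log m$ otherwise. Define $v$ by $2\rho_0\Pi(v)=K$, that is,
\begin{align*}
e^{-B(v)}=\frac{2K}{m-m^{2/3}}\,\frac{\omega(0)}{\omega(v)}\,.
\end{align*}
The right side is at least $1/m$, so $v\le u$. By \eqref{eq:omega} it is then $O(m^{-1}\log^2m)$. Hence $B(v)/B(u)\to1$, and \eqref{eq:concave} gives
\begin{align}\label{eq:v}
v/u\to1\,,\qquad\beta(v)/\mu\to1\,.
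\end{align}
Since $s$ is convex, $V$ reaches $v$ before $\tau_0$ with probability at most $|x_0|/v\to0$.

Let $N_0,M_0,R_0$ refer to the path on $[\tau_0,\tau_-]$, and $N_1,M_1$ to the path on $[\tau_-,\tau_+]$. Lemma~\ref{lem:rk} applies to both pieces, and $\E[N_1(v)]=K\rho_1/\rho_0\to0$. The process
\begin{align*}
t\mapsto\sup_{x\ge v}\Big|\int_{\tau_-}^{(\tau_-+t)\wedge\tau_+}\1(V_s>x)\dd W_s\Big|
\end{align*}
is a submartingale with terminal value $\sup_{x\ge v}|M_1(x)|\le2\sup_{x\ge v}|M_1(v)-M_1(x)|$. Apply Doob's inequality first in $t$, and then in $x$ by Lemma~\ref{lem:rk}(ii). The second moment of the supremum of this process is at most $64\E[N_1(v)]\to0$. For the original horizon $m$ we conclude that
\begin{align*}
\sup_{x\ge v}\big(|M(x)-M_0(x)|+|N(x)-N_0(x)|\big)\overset\p\to0\,.
\end{align*}

Put $H=N_0(v)$. By \eqref{eq:moments} and \eqref{eq:v}, $H/K\overset\p\to1$. Thus $\widehat v>v$ whp, which proves (b). Also $N_0(\widehat v)\overset\p\to1$, and \eqref{eq:last} gives
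\begin{align}\label{eq:reduce}
M(\widehat v)=\gamma(H)-\gamma(H-1+o_\p(1))+o_\p(1)\,.
\end{align}
If $\mu_*=\infty$, then $H\overset\p\to2$. Hence $M(\widehat v)=\gamma(2)-\gamma(1)+o_\p(1)$, as required.

{\em Step 3: the last unit of time.} Let $0<\mu_*<\infty$. For $\epsilon>0$ we have $s((1+2\epsilon)u)\ge\epsilon um^{1+\epsilon}$, while $\rho_0+\rho_1=O(m)$ by \eqref{eq:omega}. The expected number of excursions in $[\tau_0,\tau_+]$ that reach $(1+2\epsilon)u$ therefore tends to zero. This proves (c). Together with \eqref{eq:v}, it shows that $\sup_a|\beta_a-\mu_*|\overset\p\to0$. By \eqref{eq:moments}, $R_0(v)\overset\p\to\infty$.

Fix $d>0$, and let $a_d$ be the first time at which $\widetilde R\le d$. Then $\gamma'(a)=\gamma(a_d+a)-\gamma(a_d)$ is a standard Brownian motion. Let $H_d$ be the first zero of $\xi(a)=d+\gamma'(a)-\mu_*a$. Whp, $H-a_d$ lies between the corresponding zeros for the drifts $\mu_*\pm\epsilon$, and these tend almost surely to $H_d$ as $\epsilon\to0$. So $H-a_d=H_d+o_\p(1)$. On $\{H_d>1\}$, \eqref{eq:reduce} becomes
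\begin{align*}
M(\widehat v)=\gamma'(H_d)-\gamma'(H_d-1)+o_\p(1)=\mu_*-\xi(H_d-1)+o_\p(1)\,.
\end{align*}

For $0<y<d$, the expected occupation density of $\xi$ at $y$ before $H_d$ is $(1-e^{-2\mu_*y})/\mu_*$. The passage time from $y$ to zero has density $f_y(a)=ya^{-3/2}\varphi((y-\mu_*a)/\sqrt a)$. For measurable $\Psi\ge0$ that vanishes for $y\ge d$, the Markov property gives
\begin{align*}
\E\int_0^{H_d}\Psi(\xi(H_d-a),a)\dd a=\int_0^\infty\!\!\int_0^d\Psi(y,a)\frac{1-e^{-2\mu_*y}}{\mu_*}f_y(a)\dd y\dd a\,.
\end{align*}
Take $\Psi$ bounded and continuous in $y$, and let it concentrate at $a=1$. By path continuity, on $\{H_d>1\}$ the variable $\xi(H_d-1)$ has density
\begin{align*}
\frac{1-e^{-2\mu_*y}}{\mu_*}\,y\,\varphi(y-\mu_*)\,,\qquad0<y<d\,.
\end{align*}
This is \eqref{eq:density}. All remaining outcomes together have probability $\p(\chi_3(\mu_*)\ge d)$. Letting $d\to\infty$ gives $M(\widehat v)\overset d\to\mu_*-\chi_3(\mu_*)$.

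\begin{remark}\label{rem:crises}
Let $0<\mu_*<\infty$ and $\Pi(x)/(2\Pi(0))=1/m$. As in \eqref{eq:v}, $x/u\to1$. Hence $\Pi(x)\sim e^{-B(x)}/(2\mu_*)$ and $s(x)\sim e^{B(x)}/(2\mu_*)$. The Poisson mean $\rho_0/s(x)$ tends to $2\mu_*^2$, and $\rho_1/s(x)\to0$.
\end{remark}

\subsection{The case \texorpdfstring{$\mu_*=0$}{mu=0}}

Here the horizon need not be close to an inverse local time. We instead bound the law of $R(\widehat v)$ from above, by an argument of Kac--Rice type, and observe that the bound has total mass tending to one.

By (a) we may replace $\beta$ by the function that agrees with it on $[-5u,5u]$ and is constant on either side. Then $|\beta|\le\eta:=5\mu\to0$. Let $D=\{\widehat v>\max(V_0,V_m)\}$. For fixed $K$ and large $m$,
\begin{align*}
N(V_0)\ge\int_0^K\1(W_s>\eta K)\dd s\,,\qquad N(V_m)\ge\int_0^K\1(W_{m-s}-W_m>\eta K)\dd s\,.
\end{align*}
Let $m\to\infty$ and then $K\to\infty$. The arcsine law gives $\p(D)\to1$. On $D$ we have $|M(\widehat v)+R(\widehat v)|\le\eta$ by \eqref{eq:tanaka}. It therefore suffices to show that
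\begin{align}\label{eq:upper}
\limsup_{m\to\infty}\E[\psi(R(\widehat v))\1(D)]\le\int_0^\infty\psi(\rho)\,2\rho^2\varphi(\rho)\dd\rho
\end{align}
for every continuous $\psi$ with $0\le\psi\le1$. Applying \eqref{eq:upper} to $1-\psi$ then gives the matching lower bound.

Fix a level $x>x_0$. Let $H(\rho)$ and $J(\rho)$ be the times that $V$, run forever, spends above and below $x$ before half its local time at $x$ exceeds $\rho$. The processes $H$ and $J$ are independent, because the initial segment, the upward excursions and the downward excursions are independent. Let $\Lambda^x(t)$ be half the local time at $x$ when the time spent below $x$ reaches $t$.

{\em Step 1: the time above the level.} We claim that, for $a\le2$ and uniformly in $x$,
\begin{align}\label{eq:q}
\p(H(\rho)\in\mathrm da)\le q(\rho,a)\dd a\,,\qquad q(\rho,a)=\kappa_\eta\,e^{3\eta\rho}\rho\,a^{-3/2}\varphi(\rho/\sqrt a)\,,
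\end{align}
where $\kappa_\eta\to1$. By Lemma~\ref{lem:rk}(iii) with $y=v=x$, the variable $H=H(\rho)$ is the first zero of $\widetilde R$, and $\widetilde R(0)=\rho$. By Girsanov's theorem, $\widetilde R$ is a Brownian motion on $[0,2]$ under an equivalent measure $\mathbb Q$. On $\{H\le2\}$, the likelihood ratio $\mathrm d\p/\mathrm d\mathbb Q$ at time $H$ is at most
\begin{align*}
\exp\Big(-\int_0^H\beta_a\dd\widetilde R(a)\Big)=\exp\Big(\beta_0\rho+\int_0^H\widetilde R(a)\dd\beta_a\Big)\le\exp\big(3\eta\max_{a\le H}\widetilde R(a)\big)\,.
\end{align*}
Under $\mathbb Q$, the density of $H$ is $\rho a^{-3/2}\varphi(\rho/\sqrt a)$. Given $H=a$, the path is the norm of a three-dimensional Brownian bridge from a point of norm $\rho$ to the origin; see \cite{williams}. Its maximum is stochastically at most $\rho+\sqrt a\,\Xi$, where $\Xi$ is the maximal norm of a standard three-dimensional Brownian bridge. This proves \eqref{eq:q} with $\kappa_\eta=\E[e^{5\eta\Xi}]$.

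{\em Step 2: the time below the level.} We claim that, for $t>0$ and measurable $f\ge0$,
\begin{align}\label{eq:expand}
\int_{x_0}^\infty\E\big[f(\Lambda^x(t))\1(\Lambda^x(t)>0)\big]\dd x\le\int_0^\infty f(\rho)\dd\rho\,.
\end{align}
Delete the excursions above $x$. By Tanaka's formula, the remaining path solves the reflected equation
\begin{align*}
V_t^x=x_0+\widetilde W_t-\int_0^t\beta(V_s^x)\dd s-\Lambda^x(t)\,,\qquad V_t^x\le x\,,
\end{align*}
where $\widetilde W$ is a Brownian motion and $\Lambda^x$ increases only when $V^x=x$. Since $\beta$ is Lipschitz, the solution is pathwise unique. The claim involves one level at a time, so we may solve all these equations with the same $\widetilde W$.

Let $x<x'$. Whenever $V^x>V^{x'}$, the process $V^{x'}$ is below its barrier and the difference $V^x-V^{x'}$ is nonincreasing. Hence $V^x\le V^{x'}$, and so $\beta(V^x)\le\beta(V^{x'})$. Skorokhod's formula reads
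\begin{align*}
\Lambda^x(t)=\sup_{t'\le t}\Big(x_0-x+\widetilde W_{t'}-\int_0^{t'}\beta(V_s^x)\dd s\Big)^+\,.
\end{align*}
It shows that $\Lambda^x(t)\ge\Lambda^{x'}(t)+x'-x$ whenever $\Lambda^{x'}(t)>0$. Thus, for every interval $I\subset(0,\infty)$, the set $\{x:\Lambda^x(t)\in I\}$ has diameter at most the length of $I$. This proves \eqref{eq:expand}.

{\em Step 3: integration over levels.} If $V_m<x$ and $R(x)=\rho>0$, then $N(x)=H(\rho)$ and $J(\rho-)<m-H(\rho)<J(\rho)$. Moreover, $J(\rho-)<m-a<J(\rho)$ implies $\Lambda^x(m-a)=\rho$. Condition on $J$, sum over its jumps and use \eqref{eq:q}. For $0<\epsilon<1$ and $f_a(\rho)=2\rho\psi(\rho)q(\rho,a)$ we get
\begin{align*}
\E\big[2R(x)\psi(R(x))\1(1\le N(x)\le1+\epsilon,\,V_m<x)\big]\le\int_1^{1+\epsilon}\E\big[f_a(\Lambda^x(m-a))\big]\dd a\,.
\end{align*}
Integrate over $x>x_0$. On the right use \eqref{eq:expand} and $f_a(0)=0$. On the left substitute $a=N(x)$, using $N'=-2R$. With $\widehat v_a$ defined by $N(\widehat v_a)=a$, this gives
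\begin{align*}
\E\int_1^{1+\epsilon}\psi(R(\widehat v_a))\1\big(\widehat v_a>\max(V_0,V_m)\big)\dd a\le\int_1^{1+\epsilon}\!\!\int_0^\infty f_a(\rho)\dd\rho\dd a\,.
\end{align*}
Both $R$ and $a\mapsto\widehat v_a$ are continuous. Divide by $\epsilon$ and let $\epsilon\to0$. By Fatou's lemma,
\begin{align*}
\E[\psi(R(\widehat v))\1(D)]\le\kappa_\eta\int_0^\infty\psi(\rho)\,e^{3\eta\rho}\,2\rho^2\varphi(\rho)\dd\rho\,.
\end{align*}
Since $\eta\to0$, we obtain \eqref{eq:upper}. This proves Proposition~\ref{prop:diff}. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lags}}

Every subsequence has a further subsequence along which $\mu_n\to\mu_*\in[0,\infty]$ and one of the following holds:
\begin{enumerate}
\item[(A)] $\mu_n\le\log^qn$ for some $q$;
\item[(B)] $\mu_n/\log^qn\to\infty$ for every $q$.
\end{enumerate}
For \eqref{eq:main} it suffices to show that $T_n(h)$ has limit law $F_{r,\mu_*}$ in each case. The last assertion of Theorem~\ref{thm:main} then follows, since $F_{r,\mu_*}$ has nonzero mean when $r\ne0$ and $\mu_*<\infty$.

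\subsection{Case (A)}
If $b\not\equiv0$, replace it by the function that agrees with it on $[-L_n,L_n]$ and is constant on either side. The new function is in $\mathcal B$ and has the same $u_n$ and $\mu_n$. By Lemma~\ref{lem:range}, whp it produces the same path. We may thus assume that $\sup|b|\preceq k^{-1/2}$.

We use the multidimensional Koml\'os--Major--Tusn\'ady theorem \cite{zaitsev}. It states that partial sums of iid centered vectors with an exponential moment can be coupled with a Brownian motion of the same covariance, with maximal error $O(\log n)$ up to time $n$, almost surely. On an extended space, we obtain independent standard Brownian motions $W,W'$, independent of $S_0$, such that
\begin{align}\label{eq:kmt}
\sum_{i\le t}\varepsilon_i-W_t\preceq1\,,\qquad\sum_{i\le t+h}\zeta_i-W_t^\zeta\preceq1\,,\qquad W^\zeta=rW+\sqrt{1-r^2}\,W'\,.
\end{align}
Let $\mathrm dV=-b(V)\dd s+\mathrm dW$ with $V_0=S_0$. In this subsection,
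\begin{align*}
N(x)=\int_0^n\1(V_s>x)\dd s\,,\qquad M^\zeta(x)=\int_0^n\1(V_s>x)\dd W_s^\zeta\,,\qquad N(\widehat v)=k\,.
\end{align*}
The Brownian modulus of continuity gives
\begin{align}\label{eq:modulus}
V_t-V_s\preceq1+|t-s|^{1/2}+|t-s|k^{-1/2}\,,\qquad s,t\le n\,.
\end{align}

\begin{lemma}\label{lem:couple}
In case (A), let $\topk_k$ and $\widehat u$ be defined by any proxy. Then $\widetilde S_{\lceil s\rceil}-V_s\preceq1$ for $0<s\le n$, $\widehat u-\widehat v\preceq1$, and
\begin{align*}
\sum_{t\in\topk_k}\zeta_{t+h}-M^\zeta(\widehat v)\preceq k^{5/12}\,.
\end{align*}
\end{lemma}
\begin{proof}
{\em The paths.} Let $E_t=\sum_{i\le t}\varepsilon_i-W_t$ and $D_t=S_t-V_t-E_t$. For $s\in[t,t+1]$ write $b(S_t)-b(V_s)=c_s(S_t-V_s)$ with $c_s\in[0,1]$. Then
\begin{align*}
D_{t+1}=\int_t^{t+1}\big\{(1-c_s)D_t-c_s(E_t+V_t-V_s)\big\}\dd s\,.
\end{align*}
Since $D_0=0$, induction with \eqref{eq:kmt} and \eqref{eq:modulus} gives $D_t\preceq1$. The first claim follows. So does the second, because a uniform perturbation of a path moves its quantiles by at most the size of the perturbation.

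{\em The time near the threshold.} For $d>0$, let $f$ be the $C^1$ function that vanishes on $(-\infty,x]$ and has $f''=d^{-1}\1_{[x,x+d]}$. Then $0\le f'\le\1_{(x,\infty)}$, and It\^o's formula gives
\begin{align}\label{eq:ito}
\frac{N(x)-N(x+d)}{2d}=f(V_n)-f(V_0)-\int_0^nf'(V)\dd W+\int_0^nf'(V)b(V)\dd s\,.
\end{align}
The difference $f(V_n)-f(V_0)$ is at most the oscillation of $V$ on its final stretch above $x$, which has length at most $N(x)$. Put $\ell=k^{1/3}$ and $d=10\ell$. By Lemma~\ref{lem:mart} and \eqref{eq:modulus},
\begin{align*}
N(x)-N(x+d)\preceq\ell\big(k^{1/2}+k^{-1/2}N(x)\big)\,,\qquad x\in\Gamma\,.
\end{align*}
Choose $x\in\Gamma$ nearest to $\widehat v-5\ell$. Then $N(x+d)\le k$. Since $\ell k^{-1/2}=k^{-1/6}$ is smaller than every negative power of $\log n$, we first get $N(x)\le2k$ whp, and then
\begin{align}\label{eq:strip}
\int_0^n\1(|V_s-\widehat v|\le4\ell)\dd s\preceq k^{5/6}\,.
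\end{align}

{\em Rounding the threshold.} Given $S_0$, formula \eqref{eq:ito} also shows that $\|N(x)-N(y)\|_2\le Cn|x-y|$. By the Burkholder--Davis--Gundy inequality, $\E|M^\zeta(x)-M^\zeta(y)|^4\le Cn^2|x-y|^2$. By Kolmogorov's chaining bound, the oscillation of $M^\zeta$ on one cell of $\Gamma$ has fourth moment at most $Cn^{-8}$. There are $2n^7$ cells. Hence $M^\zeta(\widehat v)-M^\zeta(z)=o_\p(1)$, where $z\in\Gamma$ is nearest to $\widehat v$.

{\em Blocking.} Let $\psi_z(y)=\min(1,(y-z)^+/\ell)$ and $t_j=\min(j\lceil\sqrt k\rceil,n)$. Call the block $(t_j,t_{j+1}]$ {\em critical} if $|V_{t_j}-\widehat v|\le2\ell$. The oscillation of $V$ on each block is $\preceq k^{1/4}$. By \eqref{eq:strip}, the critical blocks have total length $\preceq k^{5/6}$, and their number is $\preceq k^{1/3}$. Whp, on each noncritical block the quantities
\begin{align*}
\1(t\in\topk_k)\,,\quad\psi_z(S_{t_j})\,,\quad\psi_z(S_{t_{j+1}})\,,\quad\psi_z(V_{t_j})\,,\quad\1(V_s>z)
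\end{align*}
are all $0$ or all $1$. Use \eqref{eq:grid} and Lemma~\ref{lem:mart}, with families indexed by $w,z\in\Gamma$, once in the discrete filtration and once in the Brownian one. This gives
\begin{align*}
\sum_{t\in\topk_k}\zeta_{t+h}-\sum_j\psi_z(S_{t_j})\sum_{t_j<t\le t_{j+1}}\zeta_{t+h}&\preceq k^{5/12}\,,\\
M^\zeta(z)-\sum_j\psi_z(V_{t_j})\big(W^\zeta_{t_{j+1}}-W^\zeta_{t_j}\big)&\preceq k^{5/12}\,.
\end{align*}

We compare the two sums over $j$ pathwise. The sequence $\psi_z(S_{t_j})$ has total variation $\preceq k^{1/3}$. By summation by parts and \eqref{eq:kmt}, replacing the block sums of $\zeta$ by increments of $W^\zeta$ costs $\preceq k^{1/3}$. Replacing $\psi_z(S_{t_j})$ by $\psi_z(V_{t_j})$ affects only critical blocks and costs $\preceq k^{1/3}\ell^{-1}k^{1/4}=k^{1/4}$.
\end{proof}

The variable $M^\zeta(\widehat v)$ depends neither on $h$ nor on the proxy, so Lemma~\ref{lem:couple} proves Theorem~\ref{thm:lags}.

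The process $k^{-1/2}V_{ks}$, $s\le m$, is a diffusion as in Proposition~\ref{prop:diff}, with $\beta(x)=\sqrt k\,b(\sqrt kx)$, $u=u_n/\sqrt k$ and $\mu=\mu_n$. Conditioning on $S_0$, we see that the $W$-integral in $k^{-1/2}M^\zeta(\widehat v)$ has limit $-\Delta_{\mu_*}$. Given $V$, the $W'$-integral is exactly standard normal, because $N(\widehat v)=k$. Hence $T_n(h)$ has limit law $F_{r,\mu_*}$.

\subsection{Case (B)}

\begin{lemma}\label{lem:count}
In case (B), there is a nonrandom level $v=v_n$ such that $N_n=\sum_{t=1}^n\1(S_t>v)$ satisfies $N_n-k\preceq k/\mu_n$.
\end{lemma}
\begin{proof}
We have $\E|z+\varepsilon_1|^{1/2}\le(|z|+1)^{1/2}$. By Taylor expansion,
\begin{align*}
\E|z+\varepsilon_1|^{1/2}=|z|^{1/2}-(1/8+o(1))|z|^{-3/2}\,,\quad|z|\to\infty\,.
\end{align*}
Take $z=y-b(y)$, so that $|z|\le|y|$. Use the first bound if $|z|<|y|/2$ and the second otherwise. For a constant $K$ that does not depend on $b$, we get
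\begin{align*}
\E\big[|S_1|^{1/2}\mid S_0=y\big]\le|y|^{1/2}-\tfrac1{10}|y|^{-3/2}\,,\qquad|y|>K\,.
\end{align*}
By optional stopping, from any start in $[-L,L]$ the chain enters $[-K,K]$ or leaves $[-L,L]$ in expected time at most $10L^2$.

From $[-K,K]$, the transition law dominates $p$ times the uniform law on $[-1,1]$, with $p>0$ independent of $b$. Nummelin splitting (Chapter 5 of \cite{mt}) cuts $(S_t)$ into an initial segment and iid cycles that start from this uniform law. From any start in $[-L,L]$, $L\ge1$, the chain regenerates or leaves $[-L,L]$ within $22L^2$ steps with probability at least $p/2$.

Let $\nu$ be the length of a cycle, and put $\lambda=\bar\theta^{-1}\log^2n$. For large $n$ we have $1\le u_n\le\lambda\le n$. Taking $L=j\lambda$ with $j\ge2$ and using Lemma~\ref{lem:range},
\begin{align*}
\p(\nu>22j^3\lambda^2)\le(1-p/2)^j+44j^3\lambda^2e^{-c(j-1)\log^2n}\le Ce^{-cj}\,.
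\end{align*}
The same bound holds for the initial segment on $\{|S_0|\le u_n\}$. Put $\ell=\lambda^2\log^9n$, so that $\ell\preceq k/\mu_n^2$. Then $\E[\nu^2\1(\nu>\ell)]\le n^{-2}$ for large $n$. Whp, the initial segment and the first $2n$ cycles all have length at most $\ell$.

The laws of the $S_t$ within a cycle have no atoms. We can therefore choose $v$ such that the expected number of exceedances of $v$ in a cycle is $(k/n)\E[\nu]$. Let $D_i$ be the sum of $\1(S_t>v)-k/n$ over the $i$th cycle. The $D_i$ are iid and centered, with $|D_1|\le\nu$ and $\E|D_1|\le2(k/n)\E[\nu]$. Hence
\begin{align*}
\E[D_1^2]\le2\ell(k/n)\E[\nu]+n^{-2}\,.
\end{align*}
The total length of the first $\lceil2n/\E[\nu]\rceil$ cycles has mean at least $2n$ and variance $O(n\ell)=o(n^2)$, so it exceeds $n$ whp. Kolmogorov's maximal inequality for these cycles gives $N_n-k=O_\p(\sqrt{k\ell}+\ell)$, where the term $\ell$ accounts for the two incomplete pieces. The lemma follows.
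\end{proof}

By Lemma~\ref{lem:count}, $N_n/k\overset\p\to1$. The sum $k^{-1/2}\sum_{t=1}^n\1(S_t>v)\zeta_{t+h}$ is a sum of martingale differences with total conditional variance $N_n/k$. Its conditional Lindeberg sum is $(N_n/k)\E[\zeta_1^2\1(|\zeta_1|>\epsilon\sqrt k)]$, which tends to zero in probability. By the martingale central limit theorem, it is asymptotically standard normal.

The sets $\topk_k$ and $\{1\le t\le n:S_t>v\}$ are nested and differ in $|N_n-k|$ points. By \eqref{eq:grid} and Lemma~\ref{lem:mart}, the difference between the above sum and $T_n(h)$ is $\preceq k^{-1/2}+\mu_n^{-1/2}$. In case (B) this is $o_\p(1)$. Since $F_{r,\infty}=\Phi$, Theorem~\ref{thm:main} is proved. \qed

\section{Proof of Theorem \ref{thm:boot}}

We may take $\sigma=1$. Let $\widehat\gamma(l)$ be the circular sample autocovariances of $(U_t)$. By \eqref{eq:crude},
\begin{align*}
\sum_{t=1}^nU_t\preceq\sqrt k\,,\qquad\sum_{t=1}^nU_t^2-k\preceq\sqrt k\,.
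\end{align*}
For $1\le l\le k^{2/5}$ and $w$ as in \eqref{eq:grid},
\begin{align*}
\sum_{t=1}^{n-l}U_tU_{t+l}=\sum_{t=1}^{n-l}\big\{\zeta_{t+h}\1(\min(S_t,S_{t+l})>w)\big\}\zeta_{t+l+h}\preceq\sqrt k\,.
\end{align*}
Here Lemma~\ref{lem:mart} applies because the factor in braces is predictable for each $w\in\Gamma$, and whp it is unchanged by truncation at $\log^2n$. The $l$ terms that wrap around the circle contribute $\preceq k^{2/5}$. Thus $n\widehat\gamma(0)-k\preceq\sqrt k$ and $n\widehat\gamma(l)\preceq\sqrt k$.

A block of length $j\le k^{2/5}$ with a uniform starting point has a sum with mean $jn^{-1}\sum_tU_t$ and variance
\begin{align*}
j\widehat\gamma(0)+2\sum_{l=1}^{j-1}(j-l)\widehat\gamma(l)=\frac{jk}n(1+o_\p(1))\,,
\end{align*}
uniformly in $j$. Since $p_n\ge k^{-1/3}$, all bootstrap blocks have length at most $k^{2/5}$ with $\p^\star$-probability tending to one. Condition on such lengths, with the last block cut so that they add up to $n$. The centered block sums are then independent, their variances add up to $k(1+o_\p(1))$, and each is $\preceq k^{2/5}$. Lindeberg's theorem gives the first assertion. The second follows from Theorem~\ref{thm:main}. \qed

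\section{Proof of Theorem \ref{thm:ci}}

By \eqref{eq:crude}, the averages over $t\in\topk_k$ of $\varepsilon_{t+h}$, $\zeta_{t+h}$, their squares and their product converge in probability to their expectations. With \eqref{eq:flat}, this gives $\widehat\sigma\overset\p\to\sigma$. By Lemma~\ref{lem:range}, $b(S_t)\preceq\theta\preceq1$. Lemma~\ref{lem:mart}, applied after truncation, then gives
\begin{align}\label{eq:shat}
\widehat s^{\,2}=1+\frac1n\sum_{t=1}^nb(S_t)^2+o_\p(1)\,.
\end{align}

We pass to a subsequence in case (A) or (B) along which $\mu_n\to\mu_*$. We show that $\widehat\mu\overset\p\to\mu_*$, and that $\widehat r\overset\p\to r$ if $\mu_*<\infty$. Since $(r,\mu)\mapsto F_{r,\mu}$ is uniformly continuous and $F_{r,\infty}$ does not depend on $r$, the theorem then follows from Theorem~\ref{thm:main}.

In case (B), the range of $(S_t)$ is $\preceq1/\theta=\sqrt k/\mu_n$. By \eqref{eq:shat}, the second term of \eqref{eq:muhat} forces $\widehat\mu\overset\p\to\infty$.

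In case (A), $\max_t|b(S_t)|\overset\p\to0$. Hence $\widehat s\overset\p\to1$ and $\widehat r\overset\p\to r$. Let $u_n'$ and $\mu_n'$ be defined by \eqref{eq:mu} with $k'$ in place of $k$. Since $\log(n/k')\sim\log m$, \eqref{eq:concave} gives $u_n'\sim u_n$ and $\mu_n'\sim\mu_n\sqrt{\log m}$ whenever $b\not\equiv0$. So condition {\bf (P)} and case (A) also hold for $k'$. Theorem~\ref{thm:main} with $\zeta=\varepsilon$ shows that $\sum_{t\in\topk_{k'}}\varepsilon_{t+1}=O_\p(\sqrt{k'})$. Therefore
\begin{align}\label{eq:first}
\frac{\sqrt k}{k'}\sum_{t\in\topk_{k'}}(S_t-S_{t+1})=\frac1{k'}\sum_{t\in\topk_{k'}}\sqrt k\,b(S_t)+o_\p(1)\,.
\end{align}
By \eqref{eq:un}, $u_n$ exceeds every power of $\log n$. Lemma~\ref{lem:couple} thus transfers parts (a)--(c) of Proposition~\ref{prop:diff} to $(S_t)$. Together with \eqref{eq:concave}, they give the following bounds.
\begin{enumerate}
\item If $\mu_*<\infty$, then $\sqrt k\max_{t\le n}|b(S_t)|\le6\mu_n$ whp, by (a).
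\item If $\mu_*>0$, then $\sqrt k\min_{t\in\topk_{k'}}b(S_t)\ge(1-o_\p(1))\mu_n$, by (b) applied with $k'$.
\item If $0<\mu_*<\infty$, then $\sqrt k\max_{t\le n}b(S_t)\le(1+o_\p(1))\mu_n$, by (c).
\end{enumerate}
Hence \eqref{eq:first} tends to $\mu_*$ in probability, for every $\mu_*\in[0,\infty]$.

It remains to show that the second term of \eqref{eq:muhat} is negligible when $\mu_*<\infty$. By the first bound, the increments $k^{-1/2}(S_{(j+1)k}-S_{jk})$, $1\le j\le m-1$, differ from the corresponding normalized sums of innovations by at most $6\mu_n$ whp. These sums are independent and asymptotically standard normal, and their number tends to infinity. So $k^{-1/2}(\max_{t\le n}S_t-\min_{t\le n}S_t)\overset\p\to\infty$, and $\widehat\mu\overset\p\to\mu_*$. \qed

\end{appendix}

\end{document}
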